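# Envelopes in stationary ergodic processes: estimation and minimality

Claude

*Autonomous unpublished manuscript*

## Summary

The response envelope was conceived as the smallest subspace outside which the response is independent of both the predictor and the rest of the response. The central mean envelope and the martingale difference divergence envelope replace this independence by conditions on two moments. We return to the original requirement and allow the entire past of a time series as the predictor. The smallest such subspace, called the central envelope, exists for every distribution and is characterized by linear equations. In fixed dimension, one linear system and one eigendecomposition select its dimension consistently and estimate it at the $\sqrt n$ rate. This holds for every stationary ergodic process, with no condition on moments, densities or mixing. The same is true of the central mean envelope if the response has finite fourth moments.

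We then show that nothing smaller has a guaranteed rate. Fix a law of predictor and response with finite second moments, a rate tending to zero, and an estimator that asymptotically satisfies the standard envelope conditions under finite-state hidden Markov designs. There is a $\beta$-mixing regression with that marginal law in which every subspace approached at that rate contains the central mean envelope. The central envelope has an analogous property. Under finite fourth moments, we also determine exactly when the martingale difference divergence envelope of a regression with ergodic design is estimable at the $\sqrt n$ rate, consistently but at no rate, or not at all.

*Some key words*: Envelope model; Ergodic process; Heteroscedasticity; Martingale difference; Sufficient dimension reduction.

## 1. Introduction

Cook et al. (2010) introduced envelopes for the linear regression of a response $Y\in\mathbb R^r$ on a predictor $X\in\mathbb R^p$. Let $P_{\mathcal S}$ be the orthogonal projection onto a subspace $\mathcal S\subseteq\mathbb R^r$, and let $Q_{\mathcal S}=I_r-P_{\mathcal S}$. The part $Q_{\mathcal S}Y$ is immaterial if

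$$Q_{\mathcal S}Y\perp\!\!\!\perp(P_{\mathcal S}Y,X).\tag{1}$$

Zhang et al. (2020) noted that, without a model, one might estimate such a subspace by minimizing a distance covariance. They chose instead the weaker conditions

$$E(Q_{\mathcal S}Y\mid X)=E(Q_{\mathcal S}Y),\qquad \operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y\mid X)=0,\tag{2}$$

whose smallest solution is the central mean envelope $\mathcal E_{E(Y|X)}$. Two further relaxations are

$$E(Q_{\mathcal S}Y\mid X)=E(Q_{\mathcal S}Y),\qquad \operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y)=0,\tag{3}$$

$$\operatorname{cov}(Q_{\mathcal S}Y,X)=0,\qquad \operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y)=0.\tag{4}$$

Their smallest solutions are the martingale difference divergence envelope and the standard envelope. When second moments exist, each of (1)–(3) implies the next condition. Zhang et al. (2020) estimated the solutions of (2) and (3) from independent observations, and left stationary time series for future work.

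This raises two questions. Can the solution of (1) be estimated without a model? Which of the four envelopes remain estimable when the serial dependence is unknown?

We answer both. The smallest solution of (1) is $\sqrt n$-estimable for every stationary ergodic process, and so is that of (2) under finite fourth moments (Theorem 2). The solutions of (3) and (4) have no guaranteed rate unless they coincide with the central mean envelope (Theorems 3 and 4). The central mean envelope therefore has an operational characterization: it is the smallest subspace satisfying the standard envelope conditions that can be learned at a guaranteed rate under unknown dependence. This reverses the order of difficulty in Zhang et al. (2020), where (3) is the easy first step towards (2).

The closest work on envelopes assumes more structure. Jacobson (2025) treats a nonlinear mean with errors independent of the predictor. Ma et al. (2022) develop semiparametric theory for the inner envelope, a different target. Wang & Ding (2018) and Samadi & Herath (2023) study envelopes in vector autoregressions. In learning theory, Vempala & Xiao (2011) factor a distribution over orthogonal subspaces using independent observations and moments up to a given order. The time series reductions of Lam & Yao (2012) and Lee & Shao (2018) use one lag at a time; §5.3 shows that their dimensions cannot be estimated consistently over all $\beta$-mixing processes.

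Several of our tools have precedents. Detecting independence through the Hessian of a logarithm is familiar in source separation (Yeredor, 2000; Theis, 2004), and Anderson et al. (2015) used Gaussian weights to handle heavy tails. Maehara & Murota (2011) used commuting matrices for simultaneous block diagonalization. The ergodic theorem has no general rate (Krengel, 1978), and our counterexamples use a stagewise construction of the kind in Györfi et al. (1998). Ryabko (2009) characterized the hypotheses about finite-valued ergodic processes that are consistently testable at a fixed level. Invariance under reweighting of the predictor, which drives both halves of our argument, is the notion of well-specification of Buja et al. (2019).

All proofs are in the Appendix.

## 2. Brief review of conditioning on the history of a process

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary and ergodic, and observed for $t=1,\ldots,n$. The dimensions $p\geq0$ and $r\geq1$ are fixed, and $p=0$ gives a pure time series. The history is

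$$H_t=(X_t,Y_{t-1},X_{t-1},Y_{t-2},\ldots)\in\mathbb R^{\mathbb N}.$$

Its observed version $\tilde H_t$ has zeros in place of the entries dated before time 1. We write $(H,Y)$ for a generic copy of $(H_t,Y_t)$, and read (1) and (2) with $H$ in place of $X$.

The process is a *regression process* if the law of $Y_t$ given $H_t$ depends only on $X_t$. Conditions (1) and (2) are then the same for $H$ as for $X$, and depend only on the marginal law $F$ of $(X_t,Y_t)$. Independent sampling is a special case.

The martingale difference divergence matrix compares predictors through their distance. We use instead a bounded Gaussian kernel of the type studied by Christmann & Steinwart (2010),

$$\kappa(h,h')=\exp\Big\{-\sum_{i\geq1}2^{-i}(\arctan h_i-\arctan h_i')^2\Big\}.\tag{5}$$

Norms of matrices are Frobenius norms.

**Lemma 1.** *There are functions $\varphi_0=1,\varphi_1,\varphi_2,\ldots$ such that $\sum_{k\geq0}\varphi_k(h)\varphi_k(h')=1+\kappa(h,h')$ and the following hold.*

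(i) *The vector $\varphi=(\varphi_k)$ has $\|\varphi(h)\|^2=2$. If $h$ and $h'$ agree in their first $l$ coordinates, then $\|\varphi(h)-\varphi(h')\|^2\leq2^{1-l}\pi^2$.*

(ii) *If $\xi$ is integrable and $E\{\varphi_k(H)\xi\}=0$ for all $k$, then $E(\xi\mid H)=0$.*

## 3. The central envelope

### 3.1. *Formal definition and properties*

Let $w_\tau(y)=\exp(-\|y-\tau\|^2/2)$ for $\tau\in\mathbb R^r$, and let $Y'$ be a copy of $Y$ independent of $(H,Y)$. Define

$$\begin{aligned}b_k(\tau)&=E\{\varphi_k(H)(Y-Y')w_\tau(Y)w_\tau(Y')\},\\ C(\tau)&=\tfrac12E\{(Y-Y')(Y-Y')^{\rm T}w_\tau(Y)w_\tau(Y')\}.\end{aligned}\tag{6}$$

The integrands are bounded, so no moments are needed.

**Theorem 1.** *For any law of $(H,Y)$, a subspace satisfies* (1) *if and only if it contains every $b_k(\tau)$ and reduces every $C(\tau)$. In particular, the solutions of* (1) *are closed under intersection.*

**Definition 1.** *The central envelope $\mathcal E_{Y|H}$ is the intersection of all subspaces that satisfy* (1).

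To interpret (6), let $T=Y+N$, where $N\sim N(0,I_r)$ is independent of $(H,Y)$. Up to a positive factor depending on $\tau$, $b_k(\tau)$ is $\operatorname{cov}\{Y,\varphi_k(H)\mid T=\tau\}$ and $C(\tau)$ is $\operatorname{cov}(Y\mid T=\tau)$. Full independence is thus a heteroscedastic envelope condition, in which the covariance varies with a blurred copy of the response.

### 3.2. *A representation shared with the central mean envelope*

If $E\|Y\|^2<\infty$ and $\mu=E(Y)$, the counterparts of (6) for the central mean envelope are

$$b_k=E\{\varphi_k(H)(Y-\mu)\},\qquad C_k=E\{\varphi_k(H)(Y-\mu)(Y-\mu)^{\rm T}\}.\tag{7}$$

The matrix $M=\sum_kb_kb_k^{\rm T}$ is a kernel version of the martingale difference divergence matrix.

We treat both cases as a family $(b_\omega,C_\omega)$. In case (7), $\omega=k$ and $d\omega$ is counting measure. In case (6), $\omega=(k,\tau)$, $d\omega$ is the product of counting and Lebesgue measures, and $C_\omega=C(\tau)1(k=0)$. For a symmetric $r\times r$ matrix $A$, put

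$$D(A)=\int\big\{2\|(I_r-A)b_\omega\|^2+\|AC_\omega-C_\omega A\|^2\big\}\,d\omega.\tag{8}$$

Let $\mathcal E$ be the central envelope in case (6) and the central mean envelope in case (7). Write $P=P_{\mathcal E}$, $Q=I_r-P$ and $u=\dim\mathcal E$.

**Proposition 1.** *We have $D(P_{\mathcal S})=0$ if and only if $\mathcal S$ satisfies* (1) *in case* (6), *or* (2) *in case* (7). *Every symmetric $A$ with $D(A)=0$ has the form $P+QAQ$. Hence $P$ is the unique zero of $D$ of smallest norm.*

Since $D$ is a convex quadratic function, no optimization over subspaces is needed.

## 4. Estimation procedures

### 4.1. *A linear system*

Let $\hat D$ be (8) computed from the empirical law of $(\tilde H_t,Y_t)$, $t=1,\ldots,n$. Sums over $k$ reduce to evaluations of $\kappa$, and integrals over $\tau$ reduce to

$$\int\prod_{i=1}^4w_\tau(y_i)\,d\tau=(\pi/2)^{r/2}\exp\Big(-\frac18\sum_{i<j}\|y_i-y_j\|^2\Big).$$

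The coefficients of $\hat D$ are therefore explicit fourfold sums over the sample in case (6), and twofold sums in case (7). For $\lambda>0$, let

$$\hat A=\mathop{\arg\min}_{A=A^{\rm T}}\ \{\hat D(A)+\lambda\|A\|^2\}.\tag{9}$$

This is a positive-definite linear system in $r(r+1)/2$ unknowns.

Take a longest open subinterval of $[1/4,3/4]$ that contains no eigenvalue of $\hat A$. The estimator $\hat P$ is the projection onto the eigenvectors whose eigenvalues lie above this interval. Its rank $\hat u$ estimates the dimension.

### 4.2. *Some intuition*

The coefficients of $\hat D$ may converge arbitrarily slowly, so we compare the empirical law with a random law $\tilde\Pi_n$. To draw from $\tilde\Pi_n$, choose $t$ uniformly from $\{1,\ldots,n\}$, set $H=\tilde H_t$, and draw a new response from the true law of $Y_t$ given $H_t$.

Empirical moments differ from those of $\tilde\Pi_n$ by martingale averages, which are of order $n^{-1/2}$ whatever the dependence. Moreover, $\mathcal E$ satisfies its defining condition exactly under $\tilde\Pi_n$, because (1) and (2) restrict only the conditional law. The slow part of the error therefore does not rotate the envelope. Conditions (3) and (4) average over the predictor and lack this property.

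### 4.3. *Consistency*

**Theorem 2.** *Let the process be stationary and ergodic. In case* (6) *assume nothing more, and in case* (7) *assume $E\|Y\|^4<\infty$. Let $\lambda=\lambda_n\to0$ with $n\lambda_n/\log^2n\to\infty$. Then, almost surely, $\hat P\to P$ and $\hat u=u$ for all large $n$. Moreover,*

$$n^{1/2}(\hat P-P)=n^{-1/2}\sum_{t=1}^n\psi_t+o_p(1)$$

*for a stationary ergodic square-integrable martingale difference sequence $\psi_t$. Consequently, $n^{1/2}\operatorname{vec}(\hat P-P)$ converges in distribution to $N\{0,\operatorname{cov}(\operatorname{vec}\psi_1)\}$.*

Theorem 2 is pointwise in the process. For the central envelope there is also a uniform guarantee. Let $\tilde D$ be (8) computed under $\tilde\Pi_n$, so that $\tilde D(P_{\mathcal S})$ measures the violation of (1) at the histories that occurred.

**Proposition 2.** *In case* (6) *there is a constant $K$, depending only on $r$, such that for every stationary process, every $n$ and every $\lambda>0$,*

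$$\operatorname{pr}\{\hat u\leq u,\ \tilde D(\hat P)\leq K\lambda\}\geq1-2\exp(-n\lambda/K).$$

## 5. Minimality

### 5.1. *No smaller envelope has a rate*

Fix a law $F$ of $(X,Y)$ with $p\geq1$. A *reweighting* of $F$ is a probability law $f(x)\,dF(x,y)$, with $f$ bounded and bounded away from zero. Let $\mathcal C(F)$ be the following class of regression processes. A stationary, irreducible and aperiodic Markov chain runs on a finite set. Given the chain, the pairs $(X_t,Y_t)$ are independent, and each follows a reweighting of $F$ determined by the current state.

An estimator is now any sequence of orthogonal projections $\hat P_n$ computed from the data. It may depend on $F$, but receives no other information about the process. Call it *valid for* (4) at a process if its distance from the set of solutions of (4), under the marginal law of that process, tends to zero in probability. Every consistent estimator of any of the four envelopes is valid for (4). Define validity in the same way for the pairwise conditions

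$$Q_{\mathcal S}Y\perp\!\!\!\perp X,\qquad Q_{\mathcal S}Y\perp\!\!\!\perp P_{\mathcal S}Y,\tag{10}$$

which relax (1) as (3) relaxes (2).

**Theorem 3.** *Let $a_n>0$ tend to zero.*

(i) *Suppose that $F$ has finite second moments and that $\hat P_n$ is valid for* (4) *at every process in $\mathcal C(F)$. Then there is a $\beta$-mixing regression process with marginal law $F$ under which*

$$\limsup_{n\to\infty}\operatorname{pr}(\|\hat P_n-P_{\mathcal S}\|>a_n)=1$$

*for every subspace $\mathcal S$ that does not contain $\mathcal E_{E(Y|X)}$.*

(ii) *For arbitrary $F$, the same holds with* (10) *in place of* (4) *and $\mathcal E_{Y|X}$ in place of $\mathcal E_{E(Y|X)}$.*

One process excludes all such subspaces simultaneously. Applying the theorem to $a_n^{1/2}$ shows that the error is not even $O_p(a_n)$. The estimators of Theorem 2 attain both limits at the $\sqrt n$ rate, with fourth moments needed in case (i).

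### 5.2. *Three regimes for the martingale difference divergence envelope*

Let $\mathcal E_1(F)$ be the smallest solution of (3), with dimension $u_1(F)$. Let $u^*(F)$ be the largest value of $u_1$ over reweightings of $F$. Reweighting does not change the central mean envelope, so its dimension $u$ satisfies $u_1\leq u^*\leq u$. Call $F$ *regular* if $u_1=u^*$.

From the sample versions of (7), form the Krylov matrix

$$\hat R=(\hat M,\hat C_0\hat M,\ldots,\hat C_0^{r-1}\hat M),$$

in the manner of Cook et al. (2007). Let $\hat{\mathcal E}_1$ be spanned by its left singular vectors with singular values above $n^{-1/4}$.

**Theorem 4.** *Suppose that $E_F\|Y\|^4<\infty$.*

(i) *If $u_1=u^*$, then $\hat{\mathcal E}_1$ is strongly consistent for $\mathcal E_1$ at every ergodic regression process with marginal law $F$. If $u_1=u$, it is $\sqrt n$-consistent.*

*Now let $\hat P_n$ be any estimator that is consistent for $\mathcal E_1$ at every process in $\mathcal C(F)$ whose marginal law is regular.*

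(ii) *If $u_1=u^*<u$, then for every positive sequence $a_n\to0$ its error fails to be $O_p(a_n)$ at some $\beta$-mixing regression process with marginal law $F$.*

(iii) *If $u_1<u^*$, it is inconsistent at some $\beta$-mixing regression process with marginal law $F$.*

All three regimes occur. Homoscedastic regressions have $u_1=u$. For the second regime, take $r=3$, $X$ uniform on $(0,1)$, $E(Y\mid X)=Xe_1$ and

$$\operatorname{cov}(Y\mid X)=I_3+e_1v^{\rm T}+ve_1^{\rm T},\qquad v=(e_2+Xe_3)/4.$$

Under every reweighting, $\mathcal E_1$ is spanned by $e_1$ and the mean of $v$, so $u_1=u^*=2$ and $u=3$. The illustration in §3.3 of Zhang et al. (2020) belongs to the third regime. Its conditional cross-covariance is proportional to a predictor with mean zero, so $u_1=1$ and $u^*=u=2$.

### 5.3. *Reductions that use one lag at a time*

**Proposition 3.** *Fix $1\leq k_0\leq\infty$. Over the stationary $\beta$-mixing series with values in $\{-2,0,2\}$, no procedure decides, with error probability tending to zero at each series, whether $\operatorname{cov}(Y_t,Y_{t-j})=0$ for all $1\leq j\leq k_0$. The same holds for deciding whether $E(Y_t\mid Y_{t-j})$ is constant for all such $j$.*

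For $r=1$, these decisions amount to finding the number of factors of Lam & Yao (2012) and the rank of the cumulative matrix of Lee & Shao (2018). In contrast, Theorem 2 decides consistently whether $E(Y_t\mid Y_{t-1},Y_{t-2},\ldots)$ is constant.

## 6. Discussion

The results favour envelopes defined through the conditional law when little is known about serial dependence. The counterexamples may mix very slowly, so they do not conflict with results proved under an assumed mixing rate.

We have kept the response dimension fixed, have not shown that the limiting covariance in Theorem 2 is the smallest possible, and report no numerical study. The choice of $\lambda$ and of the scale of $Y$ will matter in finite samples. Growing dimension and efficient estimation of the central envelope are not addressed.

## Appendix

Throughout, $[A,B]=AB-BA$, and $K$ is a constant that depends only on $r$ and may change from line to line.

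### *Proof of Lemma* 1

Put $z_i=2^{-i/2}\arctan h_i$, so that $\kappa(h,h')=e^{-\|z\|^2}e^{-\|z'\|^2}e^{2z^{\rm T}z'}$. Expanding the last factor gives the representation, with the $\varphi_k$, $k\geq1$, equal to positive multiples of $e^{-\|z\|^2}$ times the monomials in $z$. Part (i) follows from $\kappa(h,h)=1$ and $2-2\kappa(h,h')\leq2\|z-z'\|^2$.

For (ii), $z$ generates the same $\sigma$-field as $H$ and lies in a compact subset of $\ell^2$. By the Stone–Weierstrass theorem, polynomials are dense in the continuous functions on that set. Hence the signed measure $E\{\xi e^{-\|z\|^2}1(z\in\cdot)\}$ is zero. ∎

### *Proof of Theorem* 1

The functions $L_k(\tau)=E\{\varphi_k(H)w_\tau(Y)\}$ are smooth, and $L_0>0$. Differentiation gives

$$b_k=L_0^2\,\nabla(L_k/L_0),\qquad C=L_0^2\,(\nabla^2\log L_0+I_r).$$

Thus $Q_{\mathcal S}b_k\equiv0$ if and only if $L_k/L_0$ depends only on $P_{\mathcal S}\tau$. Likewise, $Q_{\mathcal S}CP_{\mathcal S}\equiv0$ if and only if $\log L_0$ is a function of $P_{\mathcal S}\tau$ plus a function of $Q_{\mathcal S}\tau$. Together these conditions are equivalent to a factorization

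$$L_k(\tau)=l_k(P_{\mathcal S}\tau)\,l(Q_{\mathcal S}\tau)\quad(k\geq0),\tag{A1}$$

where $l>0$ does not depend on $k$.

Since $w_\tau(y)=w_{P_{\mathcal S}\tau}(P_{\mathcal S}y)\,w_{Q_{\mathcal S}\tau}(Q_{\mathcal S}y)$, condition (1) implies (A1).

Conversely, assume (A1) and let $T=Y+N$ be as in §3.1. The function $(2\pi)^{-r/2}L_k$ is the density of the signed measure $E\{\varphi_k(H)1(T\in\cdot)\}$. Taking $k=0$ shows that $l$ is proportional to the density of $Q_{\mathcal S}T$. Therefore, for every $s\in\mathbb R^r$,

$$E\{\varphi_k(H)e^{is^{\rm T}T}\}=E\{\varphi_k(H)e^{is^{\rm T}P_{\mathcal S}T}\}\,E(e^{is^{\rm T}Q_{\mathcal S}T}).$$

Cancelling $e^{-\|s\|^2/2}$ replaces $T$ by $Y$. Lemma 1(ii) then gives

$$E(e^{is^{\rm T}Y}\mid H)=E(e^{is^{\rm T}P_{\mathcal S}Y}\mid H)\,E(e^{is^{\rm T}Q_{\mathcal S}Y}),$$

which is (1). Finally, containing given vectors and being invariant under given symmetric matrices are both preserved by intersection. ∎

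### *Proof of Proposition* 1

In case (6), the first claim follows from Theorem 1 and continuity in $\tau$. In case (7), Lemma 1(ii) shows that $Q_{\mathcal S}b_k=0$ for all $k$ if and only if the first part of (2) holds. Given that part,

$$Q_{\mathcal S}E\{(Y-\mu)(Y-\mu)^{\rm T}\mid H\}P_{\mathcal S}=\operatorname{cov}(Q_{\mathcal S}Y,P_{\mathcal S}Y\mid H).$$

The same lemma then identifies the second part with $Q_{\mathcal S}C_kP_{\mathcal S}=0$ for all $k$.

If $D(A)=0$, then $\ker(I_r-A)$ contains every $b_\omega$ and is invariant under every $C_\omega$. It therefore contains $\mathcal E$. Thus $AP=P$, and symmetry gives $A=P+QAQ$. ∎

### *Proof of Theorem* 2

Write $A^+=\operatorname{diag}(1,A)$, $A^0=\operatorname{diag}(0,A)$ and

$$B_\omega=\begin{pmatrix}0&b_\omega^{\rm T}\\ b_\omega&C_\omega\end{pmatrix}.$$

Regard $B$ as an element of $L^2(d\omega)$, so that $D(A)=\|[A^+,B]\|^2$. Let $\hat B$ and $\tilde B$ be its versions under the empirical law and under $\tilde\Pi_n$.

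*Step 1: the martingale part.* In case (7), let $\Psi(y)=(1,y,yy^{\rm T})$. In case (6), let $\Psi(y)$ be the function

$$\tau\mapsto w_\tau(y)\{1,\ y-\tau,\ (y-\tau)(y-\tau)^{\rm T}\}.$$

Its $L^2(d\tau)$ norm, supremum and Lipschitz constant are at most $K$ for all $y$. In both cases, $\Psi(Y)$ is a square-integrable element of a separable Hilbert space. Put $m=E\{\varphi(H)\otimes\Psi(Y)\}$ and

$$\hat m=\frac1n\sum_{t=1}^n\varphi(\tilde H_t)\otimes\Psi(Y_t),\qquad \tilde m=\frac1n\sum_{t=1}^n\varphi(\tilde H_t)\otimes E\{\Psi(Y_t)\mid H_t\}.$$

By Lemma 1(i), replacing $\tilde H_t$ by $H_t$ changes these averages by $O(n^{-1})$ almost surely. The ergodic theorem in Hilbert space gives $\hat m\to m$ and $\tilde m\to m$ almost surely. Also,

$$\hat m-\tilde m=\bar\xi_n+O(n^{-1}),\qquad \xi_t=\varphi(H_t)\otimes[\Psi(Y_t)-E\{\Psi(Y_t)\mid H_t\}],$$

where $\bar\xi_n$ is the average of the stationary ergodic square-integrable martingale differences $\xi_t$.

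Orthogonality of the $\xi_t$ gives the first bound below. The second follows from Kronecker's lemma and the convergence of the $L^2$-bounded martingale $\sum_{t\geq2}\xi_t/(t^{1/2}\log t)$:

$$\|\bar\xi_n\|=O_p(n^{-1/2}),\qquad \|\bar\xi_n\|=o(n^{-1/2}\log n)\ \text{ almost surely}.\tag{A2}$$

*Step 2: exact invariance under $\tilde\Pi_n$.* In case (6), the law of $Y_t$ given $H_t$ is almost surely the product of a law on $\mathcal E$ and the fixed law of $QY$. Hence $\mathcal E$ satisfies (1) under $\tilde\Pi_n$. In case (7), both $Q(Y_t-\mu)$ and $Q(Y_t-\mu)Y_t^{\rm T}P$ have conditional mean zero given $H_t$. Hence $\mathcal E$ satisfies (2) under $\tilde\Pi_n$. Proposition 1, applied to this law, gives

$$[P^+,\tilde B]=0\quad\text{almost surely}.\tag{A3}$$

There is one map $\Phi$ with $B=\Phi(m)$, $\hat B=\Phi(\hat m)$ and $\tilde B=\Phi(\tilde m)$. In case (7), it is a continuous polynomial map. In case (6), $\Phi(m)(\tau)=q\{m(\tau),m(\tau)\}$ for a bounded symmetric bilinear map $q$, so that

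$$\hat B-\tilde B=q(\hat m-\tilde m,\hat m+\tilde m),\qquad\|\hat B-\tilde B\|\leq K\|\hat m-\tilde m\|.\tag{A4}$$

Here $\hat m+\tilde m\to2m$ uniformly in $\tau$, because these functions converge in $L^2(d\tau)$ and share a Lipschitz constant.

In both cases, therefore, $\hat B\to B$. By (A3), there is also a bounded linear map $\mathcal L_1$, depending only on $m$, such that almost surely

$$[P^+,\hat B]=[P^+,\hat B-\tilde B]=\mathcal L_1\bar\xi_n+o(\|\bar\xi_n\|)+O(n^{-1}).\tag{A5}$$

Let $\epsilon_n=\|[P^+,\hat B]\|$. By (A2), $\epsilon_n=O_p(n^{-1/2})$, and $\epsilon_n^2/\lambda_n\to0$ almost surely.

*Step 3: consistency.* Comparing $\hat A$ with $P$ in (9) gives

$$\hat D(\hat A)+\lambda\|\hat A\|^2\leq\epsilon_n^2+\lambda u.\tag{A6}$$

Almost surely, $\hat A$ is therefore bounded, and each limit point $A$ has $D(A)=0$ and $\|A\|^2\leq u$. Proposition 1 gives $\hat A\to P$. Hence $\hat P\to P$, and $\hat u=u$ eventually.

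*Step 4: expansion.* Let $\mathcal O$ be the space of symmetric matrices $G$ with $G=PGQ+QGP$. If $G\in\mathcal O$ and $[G^0,B]=0$, then $D(P+G)=0$, so $G=0$ by Proposition 1. The bilinear form $\langle[G_1^0,B],[G_2^0,B]\rangle$ is thus positive definite on $\mathcal O$.

Write $\hat A=A_d+\hat G$, where $A_d=P\hat AP+Q\hat AQ$ and $\hat G\in\mathcal O$. The first-order condition for (9) in a direction $G\in\mathcal O$ is

$$\langle[\hat G^0,\hat B],[G^0,\hat B]\rangle+\lambda\langle\hat G,G\rangle=-\langle[A_d^+,\hat B],[G^0,\hat B]\rangle.\tag{A7}$$

Split $\hat B=B_d+B_o$ into its block-diagonal and off-diagonal parts with respect to $P^+$. Then $B_d\to B$ and $\|B_o\|=\epsilon_n$. Block-diagonal and off-diagonal matrices are orthogonal, so the right side of (A7) equals

$$-\langle[A_d^+,B_o],[G^0,B_d]\rangle-\langle[A_d^+,B_d],[G^0,B_o]\rangle.$$

Since $A_d\to P$, we have $[A_d^+,B_d]\to0$ and $[A_d^+,B_o]=[P^+,\hat B]+o(\epsilon_n)$. The right side is therefore

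$$-\langle[P^+,\hat B],[G^0,B]\rangle+o(\epsilon_n)\|G\|.$$

The form on the left of (A7) converges to the positive-definite form above. It follows that

$$\hat G=\mathcal L_2[P^+,\hat B]+o(\epsilon_n)$$

for a bounded linear map $\mathcal L_2$ depending only on $B$.

Let $\chi(A)$ be the spectral projection of $A$ for eigenvalues above $1/2$. This map is smooth near $P$, and its derivative at $P$ is the identity on $\mathcal O$. For large $n$, $\hat P=\chi(\hat A)$ and $P=\chi(A_d)$. Thus $\hat P-P=\hat G+o(\|\hat G\|)$.

Together with (A5), this proves the expansion with $\psi_t=\mathcal L_2\mathcal L_1\xi_t$. Normality follows from the central limit theorem for stationary ergodic square-integrable martingale differences (Billingsley, 1961). ∎

### *Proof of Proposition* 2

Relations (A3), (A4) and (A6) do not use ergodicity. The difference $\hat m-\tilde m$ is an average of martingale differences of norm at most $K$. An average of $n$ Hilbert-valued martingale differences bounded by $K$ has norm at least $x$ with probability at most $2\exp\{-nx^2/(2K^2)\}$ (Pinelis, 1994, Theorem 3.5). By (A4), it suffices to prove both conclusions on the event

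$$\|\hat B-\tilde B\|\leq c\lambda^{1/2},$$

where $c\leq1$ will depend only on $r$.

On this event, (A3) and (A6) give $\|\hat A\|\leq K$ and $\|[\hat A^+,\tilde B]\|\leq K\lambda^{1/2}$. Eigenvalues of $\hat A^+$ on opposite sides of the chosen interval differ by at least $1/(2r+2)$. Computing commutators in an eigenbasis of $\hat A^+$ gives

$$\tilde D(\hat P)\leq(2r+2)^2\|[\hat A^+,\tilde B]\|^2\leq K\lambda.$$

Next let $G=Q\hat AQ$. The first-order condition for (9) in this direction is

$$\lambda\|G\|^2=-\langle[\hat A^+,\hat B],[G^0,\hat B]\rangle.$$

By (A3), $[G^0,\tilde B]=Q^0[\hat A^+,\tilde B]Q^0$. With $\tilde B$ in place of $\hat B$, the inner product is therefore nonnegative, and both factors have norm at most $K\lambda^{1/2}$. Restoring $\hat B$ changes each factor by at most $Kc\lambda^{1/2}$.

Hence $\|G\|^2\leq Kc$, which is below $1/16$ for small $c$. By the Courant–Fischer theorem, at most $u$ eigenvalues of $\hat A$ reach $1/4$, so $\hat u\leq u$. ∎

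### *A construction for the lower bounds*

**Lemma A1.** *Let $|g_j(x)|\leq1$ and $E_Fg_j(X)=0$ for $j\geq1$. Put $\delta_j=2^{-j-2}$ and $dF_j=(1+\delta_jg_j)\,dF$. One can construct $\mathbb P_1,n_1,\mathbb P_2,n_2,\ldots$ in this order, where $\mathbb P_j\in\mathcal C(F)$ has marginal law $F_j$ and the increasing positive integers $n_j$ may be chosen freely, so that the following holds. There is a $\beta$-mixing regression process $\mathbb P$ with marginal law $F$ whose first $n_j$ observations are within total variation distance $2^{1-j}$ of those of $\mathbb P_j$, for every $j$.*

*Proof.* Put $s_0=0$, $s_j=(1-2^{-j})(1+\delta_jg_j)$ and $f_j=2^j(s_j-s_{j-1})$. Then

$$|f_j-1|\leq\tfrac34,\qquad E_Ff_j=1,\qquad \sum_{i\leq j}2^{-i}f_i=s_j,\qquad\sum_{i\geq1}2^{-i}f_i=1.$$

Let $q_1=1$ and $q_{j+1}=1/n_j$. Consider the chain on the positive integers that moves from $i$ to $l\neq i$ with probability $2^{-l}q_{\max(i,l)}$, and otherwise stays at $i$. It is irreducible, aperiodic and reversible with respect to the law $(2^{-i})$. Its stationary version is therefore $\beta$-mixing (Bradley, 2005, Theorem 3.2).

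Given the chain, draw the pairs independently, using the law $f_i\,dF$ in state $i$. This defines $\mathbb P$. It inherits $\beta$-mixing and has marginal law $F$. It is a regression process because $f_i$ depends only on $x$.

Define $\mathbb P_j$ in the same way on $\{1,\ldots,j\}$, suppressing all moves to larger states. This chain has stationary law proportional to $(2^{-i})_{i\leq j}$, so the marginal law is $F_j$. It depends only on $n_1,\ldots,n_{j-1}$.

The two chains can be started in the same state with probability $1-2^{-j}$. They can then be kept together until a suppressed move occurs, which has probability at most $2^{-j}/n_j$ at each step. This gives the bound. ∎

### *Proof of Theorem* 3

In case (i), put $\alpha_{\mathcal S}=Q_{\mathcal S}Y$ and $\gamma_{\mathcal S}=(X,P_{\mathcal S}Y)$. In case (ii), replace each of the three vectors $V=Q_{\mathcal S}Y,X,P_{\mathcal S}Y$ by the function $s\mapsto e^{is^{\rm T}V}$, viewed in $L^2$ of a standard normal law. Define the cross-covariance

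$$\Delta(\mathcal S,F')=\operatorname{cov}_{F'}(\alpha_{\mathcal S},\gamma_{\mathcal S}).$$

It is continuous in $P_{\mathcal S}$. Its zero set $\mathcal V(F')$ is the set of solutions of (4) or (10), respectively.

Let $(g_j)$ list each function $1(x\in U)-\operatorname{pr}_F(X\in U)$ infinitely often, where $U$ ranges over rectangles with rational vertices. Let $F_j$ be as in Lemma A1. With bars denoting centring under $F$,

$$\Delta(\mathcal S,F_j)=\Delta(\mathcal S,F)+\delta_jE_F\{g_j(X)\,\bar\alpha_{\mathcal S}\otimes\bar\gamma_{\mathcal S}\}+O(\delta_j^2).\tag{A8}$$

We claim that, if $\mathcal S$ does not contain the relevant envelope, then

$$\|\Delta(\mathcal S,F_j)\|/\delta_j\not\to0.\tag{A9}$$

Otherwise (A8) forces $\Delta(\mathcal S,F)=0$. Since each $g_j$ recurs, it also forces every coefficient of $\delta_j$ in (A8) to vanish. Hence

$$E_F(\bar\alpha_{\mathcal S}\otimes\bar\gamma_{\mathcal S}\mid X)=0.\tag{A10}$$

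In case (i), the first block of (A10) gives $E(\bar\alpha_{\mathcal S}\mid X)=0$ on the event $\{X\neq EX\}$. This conditional mean is constant on the complementary event and has expectation zero, so it vanishes almost surely. The second block then gives the covariance condition in (2).

In case (ii), $\Delta(\mathcal S,F)=0$ gives $Q_{\mathcal S}Y\perp\!\!\!\perp X$, so again $E(\bar\alpha_{\mathcal S}\mid X)=0$. The second block of (A10) then says that $Q_{\mathcal S}Y$ and $P_{\mathcal S}Y$ are independent given $X$, which yields (1). In both cases $\mathcal S$ contains the envelope, and the claim follows.

The set of orthogonal projections is compact. We can therefore choose $d_j>0$ such that $\|\Delta(\mathcal S,F_j)\|\leq\delta_j^2$ whenever $P_{\mathcal S}$ is within $2d_j$ of $\mathcal V(F_j)$. In Lemma A1, use validity at $\mathbb P_j$ to choose $n_j$ with $a_{n_j}\leq d_j$ and

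$$\mathbb P_j[\operatorname{dist}\{\hat P_{n_j},\mathcal V(F_j)\}\leq d_j]\geq1-2^{-j}.$$

None of these choices depends on $\mathcal S$.

If $\mathcal S$ does not contain the envelope, then by (A9) $P_{\mathcal S}$ is farther than $2d_j$ from $\mathcal V(F_j)$ for infinitely many $j$. For each such $j$,

$$\mathbb P(\|\hat P_{n_j}-P_{\mathcal S}\|>a_{n_j})\geq1-3\cdot2^{-j}.$$

This proves the theorem. The argument needs validity only at $\mathbb P_j$ for all large $j$. ∎

### *Proof of Theorem* 4

Let $\mathcal M$ be the smallest subspace containing $E(Y\mid X)-\mu$ almost surely. It is unchanged by reweighting, and Lemma 1(ii) gives $\operatorname{span}(M)=\mathcal M$. For a vector $\theta_1$ and a matrix $\theta_2$, write $\theta=(\theta_1,\theta_2)$ and

$$\Sigma_\theta=\theta_2-\theta_1\theta_1^{\rm T},\qquad R(\theta)=(P_{\mathcal M},\Sigma_\theta P_{\mathcal M},\ldots,\Sigma_\theta^{r-1}P_{\mathcal M}).$$

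For a reweighting $F'$, the envelope $\mathcal E_1(F')$ is the column space of $R(\theta)$ at $\theta=E_{F'}(Y,YY^{\rm T})$.

(i) Let $\mathcal A$ be the smallest affine space containing $\theta(X)=E\{(Y,YY^{\rm T})\mid X\}$ almost surely. The vectors $E\{g(X)\theta(X)\}$, for bounded centred $g$, form a linear space. A linear functional annihilates this space exactly when it is almost surely constant on $\theta(X)$. The space is therefore the direction space of $\mathcal A$, and the moments of reweightings cover a relatively open subset of $\mathcal A$.

The minors of $R(\theta)$ of order $u^*+1$ are polynomials that vanish on this subset. They vanish on all of $\mathcal A$.

Let $\tilde R$ be the version of $\hat R$ under $\tilde\Pi_n$. The first two moments of $Y$ under that law are $n^{-1}\sum_t\theta(X_t)\in\mathcal A$, and the corresponding vectors $\tilde b_k$ lie in $\mathcal M$. Thus $\operatorname{rank}(\tilde R)\leq u^*$ almost surely.

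By Step 1 of the proof of Theorem 2, $\|\hat R-\tilde R\|$ is $O_p(n^{-1/2})$, and is $o(n^{-1/4})$ almost surely. Also, $\hat R$ converges almost surely to a matrix with column space $\mathcal E_1(F)$. If $u_1=u^*$, exactly $u_1$ singular values eventually exceed $n^{-1/4}$, and strong consistency follows.

If $u_1=u$, then (A3) puts the columns of $\tilde R$ in $\mathcal E_{E(Y|X)}=\mathcal E_1$. Hence $Q\hat R=O_p(n^{-1/2})$. The retained singular values are bounded away from zero, which gives the $\sqrt n$ rate.

(ii) Replacing $X$ by its coordinatewise arctangent changes neither $\mathcal E_1$ nor the central mean envelope, so we may assume that $X$ is bounded. The laws $F_j$ in the proof of Theorem 3 have the same reweightings as $F$, and their moments converge to those of $F$. Since rank is lower semicontinuous, $F_j$ is regular for large $j$.

The estimator is then consistent for $\mathcal E_1(F_j)$ at $\mathbb P_j$, and hence valid for (4). The proof of Theorem 3(i), with the rate $a_n^{1/2}$ and $\mathcal S=\mathcal E_1(F)$, gives the claim.

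(iii) Choose a reweighting $f\,dF$ that attains $u^*$. In Lemma A1, take every $g_j$ equal to $g=c(f-1)$, with $c>0$ small enough that $|g|\leq1$. Along the laws $(1+\delta g)\,dF$, some minor of $R$ of order $u^*$ is a polynomial in $\delta$ that is nonzero at $\delta=1/c$. It has finitely many zeros, so $F_j$ is regular with $u_1(F_j)=u^*$ for all large $j$.

For these $j$, choose $n_j$ so that $\hat P_{n_j}$ has rank $u^*$ with $\mathbb P_j$-probability at least $1-2^{-j}$. Its rank is then $u^*$ with $\mathbb P$-probability tending to one, whereas $u_1(F)<u^*$. ∎

### *Proof of Proposition* 3

Apply Lemma A1 with $X$ uniform on $\{-1,1\}$, a constant response, and $g_j(x)=x$. Then $E(X_t)=\delta_j$ under $\mathbb P_j$ and $E(X_t)=0$ under $\mathbb P$. Let $\eta_t$ be independent uniform signs, independent of the process, and put

$$Y_t=\eta_t+X_t\eta_{t-1}.$$

These series are stationary and $\beta$-mixing, and they inherit the total variation bounds.

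For lags $l\geq2$, $E(Y_t\mid Y_{t-l})=0$. The sign $X_{t-1}\eta_{t-2}$ is uniform and independent of $(X_t,\eta_{t-1})$, so

$$E(Y_t\mid Y_{t-1})=E(X_t)\,Y_{t-1}/2,\qquad\operatorname{cov}(Y_t,Y_{t-1})=E(X_t).$$

Both hypotheses are therefore false under every $\mathbb P_j$ and true under $\mathbb P$. Given a consistent procedure, choose $n_j$ so that it rejects with $\mathbb P_j$-probability at least $1-2^{-j}$. It then rejects along $(n_j)$ with $\mathbb P$-probability tending to one, a contradiction. ∎

## References

Anderson, J., Goyal, N., Nandi, A. & Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Am. Math. Soc.* **12**, 788–92.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Prob. Surveys* **2**, 107–44.

Buja, A., Brown, L., Kuchibhotla, A. K., Berk, R., George, E. & Zhao, L. (2019). Models as approximations II: A model-free theory of parametric regression. *Statist. Sci.* **34**, 545–65.

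Christmann, A. & Steinwart, I. (2010). Universal kernels on non-standard input spaces. *Adv. Neural Info. Proces. Syst.* **23**, 406–14.

Cook, R. D., Li, B. & Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. *Biometrika* **94**, 569–84.

Cook, R. D., Li, B. & Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20**, 927–60.

Györfi, L., Morvai, G. & Yakowitz, S. (1998). Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Info. Theory* **44**, 886–92.

Jacobson, T. (2025). Nonparametric envelopes for flexible response reduction. arXiv:2509.07248.

Krengel, U. (1978). On the speed of convergence in the ergodic theorem. *Monatsh. Math.* **86**, 3–6.

Lam, C. & Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. *Ann. Statist.* **40**, 694–726.

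Lee, C. E. & Shao, X. (2018). Martingale difference divergence matrix and its application to dimension reduction for stationary multivariate time series. *J. Am. Statist. Assoc.* **113**, 216–29.

Ma, L., Kang, H. & Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

Maehara, T. & Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.* **32**, 605–20.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Prob.* **22**, 1679–706.

Ryabko, D. (2009). A criterion for hypothesis testing for stationary processes. arXiv:0905.4937.

Samadi, S. Y. & Herath, H. M. W. B. (2023). Reduced-rank envelope vector autoregressive models. arXiv:2309.12902.

Theis, F. J. (2004). A new concept for separability problems in blind source separation. *Neural Comp.* **16**, 1827–50.

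Vempala, S. S. & Xiao, Y. (2011). Structure from local optima: Learning subspace juntas via higher order PCA. arXiv:1108.3329.

Wang, L. & Ding, S. (2018). Vector autoregression and envelope model. *Stat* **7**, e203.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Sig. Proces.* **80**, 897–902.

Zhang, X., Lee, C. E. & Shao, X. (2020). Envelopes in multivariate regression models with nonlinearity and heteroscedasticity. *Biometrika* **107**, 965–81.
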